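\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathcal{O}^{+}}
\newcommand{\Om}{\mathcal{O}^{-}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{int}

\begin{document}

\title{NO UNIFORM RATE FOR THE PERSISTENCE OF CONTROL SETS NEAR A HOMOCLINIC BIFURCATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Colonius, Hasan, and Rokni Lamouki showed, under an accessibility rank condition and an inner pair condition, that a homoclinic orbit and its saddle stay in the interior of a control set while the split parameter $\beta$ is below a positive threshold. The threshold depends on the size $\rho$ of the control range. We prove that in dimension three their hypotheses imply no rate for it. For an explicit polynomial system in $\R^3$ it equals $\exp(-(6\pi+o(1))/\sqrt{\rho})$. For every positive nondecreasing function $\omega$ there is a smooth system in $\R^3$ whose threshold is at most $\omega(\rho)$ for all small $\rho$. For small $\beta\geq\omega(\rho)$, its limit cycle lies in an invariant control set separated from the saddle. The same happens for polynomial systems of degree five in $\R^{14}$ in which only two frequencies depend on $\omega$. All examples have several inputs and, at the bifurcation value, an uncontrollable linearization at the saddle.\medskip

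\textbf{MSC 2020:} 93B05, 93C15, 34C37, 37G15

\section{Introduction}

Small controls can close a homoclinic orbit which has been split by a change of parameter. We ask how large the splitting may be in terms of the controls. The systems considered are
\begin{equation}
\dot{\xi}=f_0(\alpha,\xi)+\sum_{i=1}^{m}u_i(t)f_i(\alpha,\xi),\qquad \xi\in\R^d,\quad u(t)\in[-\rho,\rho]^m. \label{sys}
\end{equation}
For $\alpha=0$ and $u=0$ there is an orbit $\Gamma_0$ homoclinic to a saddle $\xi_0$, and its splitting is measured by $\beta=\beta(\alpha)$.

The starting point is the work of Colonius, Hasan, and Rokni Lamouki \cite{CHR} in dimensions two and three. Assuming an accessibility rank condition and an inner pair condition, they find for each $\rho>0$ a number $\beta_0(\rho)>0$ such that $\Gamma_0\cup\{\xi_0\}$ is interior to a control set for $|\beta|<\beta_0(\rho)$. Below a second threshold this control set also contains the bifurcating limit cycle. The proofs use continuity results from Colonius and Kliemann \cite{CK} and Colonius and Lettau \cite{CL}, and they give no estimates. H\"{a}ckl and Schneider \cite{HS} had earlier treated the Takens--Bogdanov unfolding. Qualitative bifurcation theories for invariant sets under bounded noise are due to Homburg and Young \cite{HY} and Lamb, Rasmussen, and Rodrigues \cite{LRR}. Melnikov's method for bounded perturbations, cf.\ Frey and Simiu \cite{FS} and the numerical comparison with control sets in \cite{CKMS}, suggests thresholds proportional to $\rho$. When first order terms vanish, the rank condition might still be expected to give a power of $\rho$, at least for polynomial vector fields.

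We show that no such improvement of \cite[Theorem 4.11]{CHR} is possible. The following examples satisfy its hypotheses, which are listed for general $d$ as (A1)--(A4) below.
\begin{itemize}
\item Adding one stable polynomial equation to the planar example in \cite{CHR} gives a system in $\R^3$ for which the best $\beta_0(\rho)$ is $\exp(-(6\pi+o(1))/\sqrt\rho)$ (Theorem \ref{thmA}).
\item Let $\omega$ be any positive nondecreasing function. There is a smooth system in $\R^3$ for which both thresholds are at most $\omega(\rho)$ for all small $\rho$. The control set around the limit cycle is invariant for all small $\beta\geq\omega(\rho)$ (Theorem \ref{thmB}).
\item The same conclusion holds for a polynomial system of degree five in $\R^{14}$. Its coefficients are fixed rational numbers, except for two frequencies which depend on $\omega$ (Theorem \ref{thmC}).
\end{itemize}
The examples are not generic. In particular, for $\alpha=0$ their linearizations at the saddle are not controllable, a property which \cite[Theorem 4.11]{CHR} does not require.

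In each example an even power lets the controls push easily in one direction only. This is a familiar obstruction to small-time controllability, cf.\ Beauchard and Marbach \cite{BM}. We arrange that it can be overcome for every $\rho>0$, but by a very small margin. The polynomial example in $\R^{14}$ uses a linear system with nonnegative input, cf.\ Brammer \cite{Br}, and frequencies built like the singular pairs of Khintchine \cite{Kh}. Our trajectories take a long time, so the results do not address the related question of H\"{o}lder estimates in small time, cf.\ Marbach \cite[Section 4.7]{Ma}.

Section \ref{S2} describes the bifurcation and the planar equation on which all examples are built. Section \ref{S3} defines the threshold and gives two criteria concerning control sets. Section \ref{S4} treats dimension three, and Section \ref{S5} treats the polynomial systems in $\R^{14}$. Section \ref{S6} lists remaining questions.

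\textbf{Notation.} Points in the plane are $p=(x,y)$. The letters $c,C$ denote positive constants, independent of $\alpha$ and $\rho$, which may change from line to line. We fix $\psi\in C_c^{\infty}(0,1)$ with $0\leq\psi\leq1$ and $\psi\not\equiv0$. Statements in \cite{CHR} are numbered as in the arXiv version.

\section{The homoclinic bifurcation\label{S2}}

We impose two conditions on the uncontrolled equation $\dot\xi=f_0(\alpha,\xi)$.
\begin{itemize}
\item[(A1)] For $\alpha=0$ there is an orbit $\Gamma_0$ homoclinic to $\xi_0=0$. The linearization has simple eigenvalues $\lambda_1>0>\lambda_2$ with $\lambda_1+\lambda_2<0$, and all other eigenvalues have real part less than $\lambda_2$. The orbit returns along the eigenspace for $\lambda_2$, and the split function satisfies $\beta'(0)\neq0$.
\item[(A2)] $K:=\Gamma_0\cup\{\xi_0\}$ is a maximal chain transitive set for $\alpha=0$.
\end{itemize}
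Here $\beta(\alpha)$ is the signed distance, in a cross-section, between the unstable and stable manifolds of the continued saddle $\xi_\alpha$. Thus $c|\alpha|\leq|\beta|\leq C|\alpha|$ for small $\alpha$. A unique, asymptotically stable limit cycle $L_\beta$ exists near $K$ for small $\beta>0$, and there is none for small $\beta\leq0$, cf.\ Kuznetsov \cite[Chapter 6]{Ku}.

Our examples extend the following vector field due to Sandstede \cite{Sa}, which is also used in \cite[Section 5]{CHR}:
\[
F(p)=\left(-x+2y+x^2,\ 2x-y-3x^2+\tfrac32xy\right).
\]
The origin is a saddle with eigenvalues $1$ and $-3$. For $H(p)=x^2(1-x)-y^2$ one computes
\begin{equation}
\nabla H\cdot F=(3x-2)H. \label{H}
\end{equation}
The invariant cubic $H=0$ and the flow on it are given by
\begin{equation}
p=(1-\nu^2)(1,\nu),\qquad \dot\nu=-\tfrac12(1-\nu^2)(2-\nu). \label{nu}
\end{equation}
The interval $-1<\nu<1$ gives a homoclinic orbit $\Gamma$, on which $|y|\leq x$ and $|\dot x|\leq3x$. Together with the origin it bounds the compact convex set
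\[
\Omega=\{p\mid 0\leq x\leq1,\ |y|\leq x\sqrt{1-x}\}.
\]
Since the eigenvalues have negative sum, orbits starting in $\inn\Omega$ near $\partial\Omega$ stay near $\partial\Omega$ and have it as their limit set. The interval $1<\nu<2$ gives the other unstable separatrix. It ends in the sink $(-3,-6)$, whose eigenvalues are $-11$ and $-3/2$. Let $\cA$ be the part $-1\leq\nu\leq2$ of the cubic, and put
\[
V(p)=(2-3x,\,-y).
\]
The tangent cone of $\Omega$ at $p$ is denoted by $T_\Omega(p)$.

\begin{lemma}\label{planar}
(i) The set $\cA$ is asymptotically stable for $F$, and $\partial\Omega$ is a maximal chain transitive set.

(ii) On $\Gamma$ one has $\nabla H\cdot V>0$. For $p\in\partial\Omega$ and $|v|\leq1/10$ one has $V(p)+v\in T_\Omega(p)$.

(iii) Both families $F+\alpha V$ and $F-\alpha x\,\partial_y$ satisfy $\beta'(0)\neq0$.

(iv) The Lie algebra generated by $F$ and $V$ has rank two at every point.
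\end{lemma}

\begin{proof}
(i) An orbit starting near $\cA$ in $\inn\Omega$ approaches $\partial\Omega$. Any other orbit starting near $\cA$ either tends to the saddle, or follows $\Gamma$ at most once and then follows the outer separatrix to the sink. All these orbits stay near $\cA$, so $\cA$ is asymptotically stable. A chain transitive set which meets the basin of an asymptotically stable compact set is contained in that set. Applying this to $\cA$ and to the sink gives the maximality of $\partial\Omega$.

(ii) On $\Gamma$ we have $\nabla H\cdot V=x(4-10x+7x^2)\geq3x/7$ and $|\nabla H|\leq4x$. At the origin $V=(2,0)$ and $T_\Omega(0)=\{|y|\leq x\}$.

(iii) We have to show that the Melnikov integrals do not vanish. For the first family the integrand has constant sign by (ii). For the second, $\dot H=(3x-2)H+2\alpha xy$, so the integral is a nonzero multiple of
\[
\int_{-\infty}^{\infty}\exp\Big(\int_0^t(2-3x)\,d\tau\Big)xy\,dt
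=c\int_{-1}^{1}\nu(1-\nu)^3(1+\nu)^{1/3}(2-\nu)^{-25/3}d\nu ,
\]
where we used (\ref{nu}). The substitution $\nu=(2v-1)/(1+v)$ gives a positive multiple of $\int_0^2(2v-1)(1+v)^2v^{1/3}(2-v)^3dv$. Without the increasing factor $(1+v)^2$ this integral is zero. Hence it is positive.

(iv) Suppose that the rank is one at a point where $V\neq0$. By analyticity the cubic polynomial $\Delta=\det(F,V)$ vanishes along the $V$-orbit through this point. Such an orbit lies in $y=0$ or in a curve $x=2/3+\kappa y^3$. On $y=0$ we have $\Delta=-x(2-3x)^2$. For $\kappa=0$ we have $\Delta=-y(2y-2/9)$, and for $\kappa\neq0$ the leading term of $\Delta$ is $-9\kappa^3y^9$. Thus the rank can drop only at the zero $(2/3,0)$ of $V$. There $F\neq0$, and by analyticity the rank is constant along $F$-orbits.
\end{proof}

\begin{remark}\label{lift}
In each example the uncontrolled equation for $\alpha=0$ is a cascade of $\dot p=F(p)$ and an exponentially stable equation. The product of a trapping neighborhood of $\cA$ with a suitable trapping region in the other variables is again trapping. Its maximal invariant set $\widehat\cA$ is a graph over $\cA$, and the equilibrium over $(-3,-6)$ is a sink. Hence (A2) follows as in Lemma \ref{planar}(i). Moreover, $\widehat\cA$ has a smooth Lyapunov function \cite{Wi}. Therefore, for small $|\alpha|$ and $\rho$, all controlled trajectories starting in $\xi_0$ remain in any prescribed neighborhood of $\widehat\cA$.
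\end{remark}

\section{Control sets and their persistence\label{S3}}

For fixed $\alpha$ and $\rho$, let $\varphi(t,\xi,u)$ be the solution of (\ref{sys}). Let $\Op(\xi)$ be the set of points reachable from $\xi$, and $\Om(\xi)$ the set of points which can be steered to $\xi$. A \emph{control set} is a maximal set $D$ such that every $\xi\in D$ has a forward trajectory in $D$ and satisfies $D\subset\cl\Op(\xi)$. It is \emph{invariant} if $\cl D=\cl\Op(\xi)$ for all $\xi\in D$. The remaining hypotheses are as follows.
\begin{itemize}
\item[(A3)] For $\alpha=0$ the Lie algebra generated by $f_0,\dots,f_m$ has rank $d$ everywhere.
\item[(A4)] The inner pair condition holds at every $\xi\in\R^d$ for small $\alpha\neq0$, and at every $\xi\in K$ for $\alpha=0$. It requires that for each $\rho>0$ there is $T>0$ with $\varphi(T,\xi,0)\in\inn\Op(\xi)$.
\end{itemize}
For $d=3$, (A1)--(A4) are the hypotheses of \cite[Theorem 4.11]{CHR}. There the inner pair condition is stated for $\alpha\neq0$, and the proof uses it also on $K$ for $\alpha=0$. To check (A3) we may pass to the $C^\infty$-module generated by the Lie algebra, which is closed under brackets and has the same rank. The inner pair condition holds at $\xi$ whenever the linearization along $\varphi(\cdot,\xi,0)$ is controllable.

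Restricting $\beta$ to a small fixed interval, define the \emph{persistence threshold}
\[
\beta_*(\rho)=\sup\{b\geq0\mid K\text{ lies in the interior of a control set whenever }|\beta|<b\}.
\]
This is the best possible $\beta_0(\rho)$. The cited theorem states that $\beta_*(\rho)>0$, and that $L_\beta$ is interior to a control set which, for fixed $\beta>0$, is invariant if $\rho$ is small. The proof of $\beta_*(\rho)>0$, by \cite[Theorems 3.2 and 3.3]{CHR}, applies in every dimension.

\begin{remark}
Like the example in \cite{CHR}, our systems need not have global solutions far from $K$. Dividing all vector fields by a suitable positive function makes them complete; in the polynomial cases $(1+|\xi|^2)^3$ will do. This change of time preserves reachable sets, control sets, the argument in Remark \ref{lift}, and conditions (A1), (A3), and (A4).
\end{remark}

We repeatedly use two elementary facts. If $\xi'\in\cl\Op(\xi)$, then $\cl\Op(\xi')\subset\cl\Op(\xi)$. Furthermore, $\inn\Op(\xi)$ is forward invariant and $\inn\Om(\xi)$ is backward invariant.

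\begin{lemma}\label{crit}
Fix $\alpha$ and $\rho$, and assume the rank condition. Suppose that an uncontrolled equilibrium $\xi_*$ has an open neighborhood $N$ such that
\[
N\subset\cl\Op(\xi_*)\quad\text{and}\quad \xi_*\in\cl\Op(\xi)\text{ for all }\xi\in N .
\]
Then $N\subset\Op(\xi)$ for all $\xi\in N$. In particular, $\varphi(T,\xi,0)\in\inn\Op(\xi)$ whenever $\varphi(T,\xi,0)\in N$. The set $\Op(\xi_*)\cap\Om(\xi_*)$ is contained in a control set, and its interior contains $N$ and all uncontrolled orbits homoclinic to $\xi_*$.
\end{lemma}

\begin{proof}
Let $\xi,\xi'\in N$. Then $N\subset\cl\Op(\xi)$. By local accessibility $\Om(\xi')$ contains a nonvoid open subset of $N$. This subset meets $\Op(\xi)$, so $\xi'\in\Op(\xi)$. The set $\Op(\xi_*)\cap\Om(\xi_*)$ has the defining properties of a control set, except possibly maximality. The last assertion holds because a homoclinic orbit comes from $N$ and returns to $N$.
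\end{proof}

The second criterion uses $\Omega$ as a barrier. Let $G(t,p)$ be measurable in $t$, and locally bounded and locally Lipschitz in $p$, uniformly in $t$. Then
\begin{equation}
G(t,p)\in T_\Omega(p)\text{ on }\partial\Omega\quad\Longrightarrow\quad\Omega\text{ is forward invariant for }\dot p=G(t,p). \label{nagumo}
\end{equation}
Indeed, if $\bar p$ is the point of $\Omega$ nearest to $p$, then $(p-\bar p)\cdot G(t,\bar p)\leq0$, and Gronwall's lemma applies to $|p-\bar p|^2$.

\begin{lemma}\label{barrier}
Consider a system with state $(p,\zeta)\in\R^2\times\R^{d-2}$ and the following properties. For $u=0$ the plane $\zeta=0$ is invariant and carries the equation $\dot p=F+\alpha V$. For $u=0$ and $\alpha=0$ the set $\cA\times\{0\}$ is asymptotically stable. From every point of $\cl\Op(\xi_0)$ there is a trajectory on which $\zeta\to0$ and, from some time on, $\dot p=F+\alpha V$.

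Then $\beta>0$ for small $\alpha>0$. If $\alpha,\rho>0$ are small and $\Op(\xi_0)\subset\Omega\times\R^{d-2}$, then

(i) $\xi_0$ is not an interior point of any control set;

(ii) $L_\beta$ lies in a compact invariant control set which does not contain $\xi_\alpha$.
\end{lemma}

\begin{proof}
The planar saddle is $p_\alpha=-\alpha(2/3,4/3)+O(\alpha^2)$, so $p_\alpha\notin\Omega$ for small $\alpha>0$. Choose a compact neighborhood $W$ of $\partial\Omega$ which, for small $\alpha$, contains no other equilibrium and no periodic orbit other than the bifurcating one. By the Poincar\'{e}--Bendixson theorem, every forward orbit of $F+\alpha V$ in $W\cap\Omega$ has $L_\beta$ as its limit set. By (\ref{nagumo}) and Remark \ref{lift} this applies to the orbit starting in $0$. Hence $\beta>0$ and $L_\beta\subset\cl\Op(\xi_0)$.

Now assume $\Op(\xi_0)\subset\Omega\times\R^{d-2}$. A control set containing $\xi_0$ lies in $\cl\Op(\xi_0)$, and $0\in\partial\Omega$. This gives (i). By Remark \ref{lift}, $\cl\Op(\xi_0)$ is compact and projects into $W\cap\Omega$. Thus from each of its points some trajectory accumulates on all of $L_\beta$. Put $D=\cl\Op(\xi)$ for some $\xi\in L_\beta$. It follows that $\cl\Op(\xi')=D$ for all $\xi'\in D$. Hence $D$ is a compact invariant control set, and it does not contain $\xi_\alpha=(p_\alpha,0)$.
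\end{proof}

\section{Persistence in dimension three\label{S4}}

\subsection{The polynomial case}

The first two equations of the following system form the example in \cite[Section 5]{CHR}:
\begin{equation}\label{A}
\begin{aligned}
\dot x&=-x+2y+x^2,\\
\dot y&=(2-\alpha)x-y-3x^2+\tfrac32xy+u_1,\\
\dot w&=-6w+(2x+2y+x^2)^2+u_2x^2+\alpha .
\end{aligned}
\end{equation}

\begin{theorem}\label{thmA}
System (\ref{A}) satisfies (A1)--(A4), with the inner pair condition at all points also for $\alpha=0$. Its persistence threshold satisfies
\[
\lim_{\rho\to0}\sqrt\rho\,\log\beta_*(\rho)=-6\pi .
\]
\end{theorem}

\begin{proof}
The saddle is $\xi_\alpha=(0,0,\alpha/6)$. Put $z=w-\alpha/6$ and $X=e^{3t}x$. Since $2x+2y+x^2=\dot x+3x$, every trajectory satisfies
\begin{equation}
\frac{d}{dt}\left(e^{6t}z\right)=\dot X^2+u_2X^2. \label{form}
\end{equation}
If $X$ vanishes at both ends of an interval, the integral of the right hand side can be negative only when the length exceeds $\pi/\sqrt\rho$. This is the source of the constant $6\pi$.

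\emph{Step 1: Conditions (A1)--(A3).} For $\alpha=0$ the eigenvalues are $1,-3,-6$. The homoclinic solution is $\gamma=(p_\Gamma,w_\Gamma)$, where $p_\Gamma=(x_\Gamma,y_\Gamma)$ parametrizes $\Gamma$ and
\[
w_\Gamma(t)=\int_{-\infty}^te^{-6(t-\tau)}(\dot x_\Gamma+3x_\Gamma)^2d\tau .
\]
The function $x_\Gamma$ is comparable to $e^{t}$ as $t\to-\infty$. As $t\to\infty$ it is comparable to $e^{-3t}$, and $\dot x_\Gamma+3x_\Gamma=O(e^{-6t})$. Hence
\begin{equation}
0\leq w_\Gamma\leq Cx_\Gamma^2, \label{wG}
\end{equation}
and $\Gamma_0$ returns along the eigenspace for $-3$. The split function is that of the planar subsystem. So (A1) and (A2) follow from Lemma \ref{planar}(iii) and Remark \ref{lift}. For every $\alpha$ the fields $f_1=\partial_y$, $[f_1,f_0]$, and $[f_1,[f_1,f_0]]=8\partial_w$ span $\R^3$, since the $x$-component of the second one is $2$.

\emph{Step 2: A controllable neighborhood of $\xi_\alpha$.} Let $|\alpha|,\rho\leq1$. A $C^2$-function $x(\cdot)$ determines $y$ and $u_1$ through the first two equations. The control is admissible if $|x|+|\dot x|+|\ddot x|\leq c\rho$.

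Fix $\ell>\pi$; constants may depend on $\ell$. Choose $S\in C_c^\infty(0,1)$ with $\int S'^2<\ell^2\int S^2$. On $[0,L]$, where $L=\ell/\sqrt\rho$, take
\[
x(t)=\kappa e^{-3t}S(t/L),\quad0\leq\kappa\leq c\rho,\qquad u_2=\pm\rho .
\]
This maneuver starts and ends with $p=0$. By (\ref{form}) it replaces $z$ by
\[
e^{-6L}z+e^{-6L}\kappa^2L^{-1}\int_0^1(S'^2\pm\ell^2S^2).
\]
The second term takes all values in $[-\delta,\delta]$, where $\delta=c\rho^{5/2}e^{-6L}$.

For $|p|\leq c\rho$, a cubic polynomial $x(\cdot)$ with $u_2=0$ steers $0$ to $p$, or $p$ to $0$, in time one. It replaces $z$ by $e^{-6}z+O(|p|^2)$. Consequently, for a suitable $c_1>0$,
\begin{equation}
N:=\{|p|^2<c_1\delta,\ |z|<c_1\delta\}\subset\Op(\xi_\alpha),\qquad N\subset\{|p|<c\rho\}\subset\Om(\xi_\alpha). \label{N}
\end{equation}
For the last inclusion steer $p$ to $0$, wait until $|z|\leq\delta$, and apply the maneuver.

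\emph{Step 3: The inner pair condition.} If $x\equiv0$ on an uncontrolled forward orbit, then $y\equiv0$ and the orbit tends to $\xi_\alpha$. Here Lemma \ref{crit} applies. Otherwise the linearization along the orbit is controllable. Indeed, let $(\mu_1,\mu_2,\mu_3)$ be an adjoint solution which annihilates $f_1$ and $f_2$, so that $\mu_2\equiv0$ and $\mu_3x^2\equiv0$. Since $\dot\mu_3=6\mu_3$, we get $\mu_3\equiv0$, and then $0=\dot\mu_2=-2\mu_1$.

\emph{Step 4: The lower bound.} Let $|\alpha|\leq\rho$. With $u_1=\alpha x_\Gamma$ the planar component follows $\Gamma$. Hence (\ref{N}) gives $K\subset\inn\Om(\xi_\alpha)$.

Consider a point $\gamma(t_0)$. Its $z$-coordinate is $w_\Gamma(t_0)-\alpha/6$. Choose $t_1<t_0-1$ such that the point with $p=p_\Gamma(t_1)$ and $z=w_\Gamma(t_1)$ lies in $N$. Start there, follow $\Gamma$, and let $u_2$ be zero before $t_0-1$ and constant afterwards. Then
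\[
z(t_0)=w_\Gamma(t_0)+u_2\int_{t_0-1}^{t_0}e^{-6(t_0-t)}x_\Gamma^2\,dt .
\]
The integral is at least $cx_\Gamma(t_0)^2$, because $|\dot x_\Gamma|\leq3x_\Gamma$. So there is $c_2>0$ such that $\gamma(t_0)$ is reachable from $N$ if $|\alpha|\leq c_2\rho x_\Gamma(t_0)^2$. All remaining points of $K$ satisfy $x^2\leq|\alpha|/(c_2\rho)$, and hence $|p|^2+|z|\leq C|\alpha|/\rho$ by (\ref{wG}). They belong to $N$ if $|\alpha|\leq c\rho\delta$. For these $\alpha$ the set $K$ is interior to $\Op(\xi_\alpha)\cap\Om(\xi_\alpha)$. Thus
\[
\beta_*(\rho)\geq c\rho^{7/2}e^{-6\ell/\sqrt\rho}\qquad(\ell>\pi).
\]

\emph{Step 5: The upper bound.} Let $\alpha,\rho>0$ be small, and suppose that $\xi_0$ is interior to a control set. By the rank condition any two interior points can be joined, so there is a periodic trajectory which passes through $\xi_0$ at time $0$. It satisfies $|x|\leq4$ by Remark \ref{lift}. Integrating (\ref{form}) gives
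\[
-\frac\alpha6\geq\int_{-\infty}^0(\dot X^2-\rho X^2)\,dt,\qquad X(0)=0,\quad|X(t)|\leq4e^{3t}.
\]
Now fix $\ell\in(0,\pi)$ and put $L=\ell/\sqrt\rho$. On $[-L,0)$ the function $h(t)=\sqrt\rho\cot(\sqrt\rho\,t)$ satisfies $\dot h+h^2=-\rho$. Therefore
\[
\dot X^2-\rho X^2=(\dot X-hX)^2+\frac{d}{dt}(hX^2).
\]
Since $X$ is $C^1$ and $X(0)=0$, we have $hX^2\to0$ as $t\to0$. It follows that
\[
-\frac\alpha6\geq\sqrt\rho\,(\cot\ell)\,X(-L)^2-\rho\int_{-\infty}^{-L}X^2dt\geq-Ce^{-6L}.
\]
Thus $\beta_*(\rho)\leq Ce^{-6\ell/\sqrt\rho}$. Letting $\ell\to\pi$ in both bounds completes the proof.
\end{proof}

\subsection{The smooth case}

In (\ref{A}) the threshold is small because the control set is thin at the saddle, which moves with $\alpha$. In the next example the controls can hardly cross the homoclinic loop from the inside. This also affects the control set around the limit cycle.

\begin{theorem}\label{thmB}
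Let $\omega:(0,1]\to(0,1]$ be nondecreasing. There are a smooth system (\ref{sys}) with $d=m=3$ satisfying (A1)--(A4) and numbers $\rho_0,\overline\beta>0$ such that, for $0<\rho\leq\rho_0$ and $\omega(\rho)\leq\beta\leq\overline\beta$,

(i) $\xi_0$ is not an interior point of any control set;

(ii) $L_\beta$ lies in a compact invariant control set which does not contain the saddle $\xi_{\alpha(\beta)}$.

\noindent The inner pair condition holds at all points also for $\alpha=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: The system.} Near the origin use the coordinates $a=x\sqrt{1-x}-y$ and $b=x\sqrt{1-x}+y$. Then $H=ab$, and $\Omega$ is the quadrant $a,b\geq0$. The equation $\dot p=F(p)$ becomes $\dot a=-\lambda_sa$, $\dot b=\lambda_ub$, with smooth positive functions satisfying $\lambda_s(0)=3$ and $\lambda_u(0)=1$. Gluing $b\,\partial_a+\partial_b$ to $V$ by a partition of unity, we obtain a smooth field $Y$ with
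\[
Y=b\,\partial_a+\partial_b\text{ near }0,\qquad Y\in T_\Omega\text{ on }\partial\Omega,\qquad\nabla H\cdot Y>0\text{ on }\Gamma .
\]

Choose disjoint closed discs $B_n\subset\{x>1/2\}$, $n\geq1$, with radii $r_n=c2^{-n}$ and centers $q_n\in\Gamma$ tending to $(1,0)$. Let $\Theta:\R^2\to[0,1]$ be smooth, supported in the open unit disc, and equal to one on the disc of radius $1/2$. Put
\begin{gather*}
\varepsilon_n=2^{-n^2},\qquad\delta_n=\tfrac14\varepsilon_n^2\,\omega(\varepsilon_n/2),\\
h_1(p)=\sum_n\varepsilon_n\Theta\Big(\frac{p-q_n}{r_n}\Big),\qquad h_2(p)=\sum_n\delta_n\Theta\Big(\frac{2(p-q_n)}{r_n}\Big),\\
g(p,w)=w^2\left((w-h_1(p))^2-h_2(p)\right).
\end{gather*}
Both series converge with all derivatives. Let $\chi\geq0$ be a smooth function with zero set $\partial\Omega$. The system is
\begin{equation}\label{B}
\begin{aligned}
\dot p&=F(p)+\alpha V(p)+g(p,w)Y(p)+(\chi(p)+\alpha^2)(u_2,u_3),\\
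\dot w&=-4w+u_1 .
\end{aligned}
\end{equation}
For $u=0$ the plane $w=0$ is invariant and carries $F+\alpha V$. The eigenvalues at $\xi_0$ are $1,-3,-4$. Thus (A1) and (A2) follow from Lemma \ref{planar}(iii) and Remark \ref{lift}.

For $\alpha=0$ the module generated by the Lie algebra contains $\partial_w$ and $\partial_w^4f_0=24Y$, hence also $F$. It contains $\chi\partial_x$ and $\chi\partial_y$ as well. On $\Gamma$ the fields $F$ and $Y$ are independent, so only $p=0$ remains. In the coordinates $(a-b^2/2,b)$ we have $Y=\partial_b$. On the second coordinate axis the first component of $F$ is $-\frac52b^2+O(b^3)$. Hence $Y$ and $[Y,[Y,F]]$ are independent at $0$, and (A3) holds.

\emph{Step 2: Assertions (i) and (ii).} Trajectories starting in $\xi_0$ satisfy $|w|\leq\rho\leq1$. Suppose that $g(p,w)<0$. Then for some $n$ we have $h_1(p)=\varepsilon_n$ and $(w-\varepsilon_n)^2<h_2(p)\leq\delta_n\leq\varepsilon_n^2/4$. This forces $\varepsilon_n/2<\rho$, and so $\delta_n\leq\omega(\rho)$. Therefore
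\[
g(p,w)\geq-\rho^2\omega(\rho)\quad\text{for all }p\text{ and }|w|\leq\rho .
\]
If $\beta\geq\omega(\rho)$, then $\alpha\geq c\,\omega(\rho)$. On $\partial\Omega$ the right hand side of the $p$-equation then has the form
\[
F+\max(g,0)Y+\alpha(V+v),\qquad|v|\leq C\rho .
\]
For small $\rho$ it lies in $T_\Omega$ by Lemma \ref{planar}(ii). Hence $\Op(\xi_0)\subset\Omega\times\R$ by (\ref{nagumo}). Since $w$ can be steered to zero in finite time and kept there, Lemma \ref{barrier} gives (i) and (ii).

It remains to prove the inner pair condition. For $\alpha\neq0$ the control fields span $\R^3$. Let $\alpha=0$ and fix $\rho>0$. In Steps 3--5 we verify the assumptions of Lemma \ref{crit}, using $u_2=u_3=0$. Note that $w(\cdot)$ may be any Lipschitz function with $|\dot w|+4|w|\leq\rho$.

\emph{Step 3: Return to $\xi_0$.} Near $p=0$ we have $g=w^4$. For small $\sigma\geq0$, the pulse $w=\sigma^{1/4}\psi$ takes $(p,0)$ to $(P_\sigma(p),0)$. Here $P_\sigma$ is the time-one map of
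\begin{equation}
\dot a=-\lambda_sa+\sigma\psi^4b,\qquad\dot b=\lambda_ub+\sigma\psi^4. \label{pulse}
\end{equation}
At $(\sigma,p)=(0,0)$ the $b$-component of $\partial_\sigma P_\sigma(p)$ equals $\int_0^1e^{1-t}\psi^4dt>0$. Fix a small $\sigma_1>0$ and a neighborhood of $p=0$ such that this component is positive there, and the pulses are admissible, for $0\leq\sigma\leq\sigma_1$.

By (\ref{pulse}), $P_{\sigma_1}(0)\in\inn\Omega$. From a point $\xi$ near $\xi_0$, steer $w$ linearly to zero in time one and apply this pulse. Then $p$ lies in $\inn\Omega$ near $\partial\Omega$, and the subsequent uncontrolled orbit has limit set $K$. Thus $K\subset\cl\Op(\xi)$ for all $\xi$ near $\xi_0$. In particular, the closed set
\[
R=\{p\mid(p,0)\in\cl\Op(\xi_0)\}
\]
contains $\partial\Omega$. It is forward invariant under the flow of $F$ and under the pulses.

\emph{Step 4: Leaving $\Omega$.} Start at the point where $\Gamma$ enters $B_n$, and impose $w=h_1(p)$ until $p$ leaves $B_n$. Then $\dot p=F-h_1^2h_2Y$, and $u_1=4h_1+\nabla h_1\cdot\dot p=O(\varepsilon_n/r_n)$. For large $n$ this control is admissible, and the trajectory crosses $B_n$ and meets $\{h_2>0\}$. By (\ref{H}),
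\[
\dot H=(3x-2)H-h_1^2h_2\,\nabla H\cdot Y .
\]
At the exit from $B_n$ we therefore have $w=0$ and $H<0$, and this value of $H$ tends to zero as $n\to\infty$. Continue with $u=0$ to a fixed section $a=a_1>0$ near the saddle. We obtain points $(a_1,b_n)\in R$ with $b_n<0$ and $b_n\to0$.

\emph{Step 5: Filling a neighborhood.} Suppose that $R$ contains an arc which crosses the positive $a$-axis transversally near the saddle. Then $R$ contains all points close enough to $0$ with $a>0$, since their backward $F$-orbits meet the arc. The corresponding statement holds for the negative $a$-axis.

For large $n$, the arc $\sigma\mapsto P_\sigma(a_1,b_n)$, $0\leq\sigma\leq\sigma_1$, crosses the positive $a$-axis transversally. Since $R$ is closed, it follows that $(0,-b_0)\in R$ for all small $b_0>0$. For such $b_0$ the arc $\sigma\mapsto P_\sigma(0,-b_0)$ crosses $b=0$ transversally at some $\sigma>0$. Along the corresponding solution of (\ref{pulse}) we have $b\leq0$, since a positive $b$ stays positive. Also $b<0$ when $\psi$ first becomes positive. The first equation in (\ref{pulse}) now gives $a(1)<0$, so this arc crosses the negative $a$-axis. Hence $R$ is a neighborhood of $0$.

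Finally, each point $(p,w)$ near $\xi_0$ is reached in time one, with $w(\cdot)$ linear, from a point $(p',0)$ near $\xi_0$. Thus $\cl\Op(\xi_0)$ is a neighborhood of $\xi_0$, and Lemma \ref{crit} applies.

\emph{Step 6: All initial points.} If an uncontrolled forward orbit contains a point with $p\notin\partial\Omega$, the control fields span $\R^3$ there, and the inner pair condition holds. Otherwise its limit set is a nonvoid compact invariant subset of $K$, and so contains $\xi_0$. In this case the condition follows from Lemma \ref{crit}.
\end{proof}

\begin{remark}\label{conseq}
Decreasing $\omega$ if necessary, we may assume $\omega(\rho)\to0$ as $\rho\to0$. Then assertion (i) gives $0<\beta_*(\rho)\leq\omega(\rho)$ for all small $\rho$. Assertion (ii) concerns \cite[Corollary 4.7]{CHR}, which is extended to $\R^3$ in \cite[Remark 4.14]{CHR}. The threshold $\underline\beta(\rho)$, below which the control sets around $K$ and $L_\beta$ coincide, is at most $\omega(\rho)$. The bound $\rho_1(\beta)$, up to which the latter set is invariant, may tend to zero arbitrarily slowly.
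\end{remark}

\section{Polynomial systems with arbitrarily small thresholds\label{S5}}

The function $g$ above is not analytic. We now replace it by a polynomial mechanism based on the slow recurrence of
\[
q(\tau)=3-\cos\tau+\cos\theta_1\tau+\cos\theta_2\tau\in[0,6].
\]

\begin{lemma}\label{dio}
Let $T:(0,1]\to[0,\infty)$ be nonincreasing. There are $\theta_1,\theta_2\in(0,1)$ such that $1,\theta_1,\theta_2$ are rationally independent, $\inf_{\tau\geq1}q(\tau)=0$, and for all small $\rho>0$
\[
q(\tau)\geq\rho\quad\text{for }0\leq\tau\leq T(\rho).
\]
\end{lemma}

\begin{proof}
We choose integers $1=n_1<n_2=2<n_3<\cdots$ and put
\[
\theta_1=\sum_{k\text{ odd}}3^{-n_k},\qquad\theta_2=\sum_{k\text{ even}}3^{-n_k},\qquad t_k=\sum_{j\leq k,\ j\equiv k\ (2)}3^{-n_j}.
\]
The periodic function $2-\cos\tau+\cos t_k\tau$ has a positive minimum $\mu_k$. Indeed, a zero would require $\tau=2\pi n$ with $2nt_k$ an odd integer, whereas $t_k$ has odd denominator. One of $\theta_1,\theta_2$ differs from $t_k$ by at most $2\cdot3^{-n_{k+2}}$. Hence
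\[
q(\tau)\geq\mu_k-2\cdot3^{-n_{k+2}}\tau\qquad(\tau\geq0).
\]
The numbers $\rho_k=2^{-k}\min(1,\mu_1,\dots,\mu_k)$ decrease to zero, and $\rho_k$ depends only on $n_1,\dots,n_k$. Choose $n_{k+2}>n_{k+1}+k$ so large that $2\cdot3^{-n_{k+2}}T(\rho_{k+1})\leq\mu_k/2$. For $\rho_{k+1}<\rho\leq\rho_k$ and $\tau\leq T(\rho)$ we obtain $q(\tau)\geq\mu_k/2\geq\rho$.

Suppose that $l_1\theta_1+l_2\theta_2\in\mathbb{Z}$ with integers $l_1,l_2$. Multiplied by $3^{n_k}$, the tail of this series after index $k$ is an integer, and it tends to zero. So all late tails vanish, and their differences give $l_1=l_2=0$. Kronecker's theorem now yields $\inf_{\tau\geq1}q(\tau)=0$.
\end{proof}

The state consists of $p\in\R^2$, $\eta=(r,z_0,z_1,z_2)\in\R\times\mathbb{C}^3\cong\R^7$, $s\in\R$, and $w=(w_0,\dots,w_3)\in\R^4$. Put
\begin{gather*}
A=\operatorname{diag}(-5,\,-5+i,\,-5+i\theta_1,\,-5+i\theta_2),\qquad B=(1,1,1,1),\\
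Q\eta=3r+\operatorname{Re}(-z_0+z_1+z_2).
\end{gather*}
Then $Qe^{A\tau}B=e^{-5\tau}q(\tau)$. With the controls $u_0,\dots,u_4$ and $(v_p,v_\eta,v_s)\in\R^{10}$, all having components in $[-\rho,\rho]$, consider
\begin{equation}\label{C}
\begin{aligned}
\dot p&=F(p)+\left(\alpha+w_1^2(w_0^2+s)\right)V(p)+\alpha v_p,\\
\dot\eta&=A\eta+w_2^2(w_0^2+s)B+\alpha v_\eta,\\
\dot s&=-4s+w_3^2(w_0^2+Q\eta+u_4r)+\alpha v_s,\\
\dot w_j&=-4w_j+u_j,\qquad j=0,\dots,3 .
\end{aligned}
\end{equation}
The inputs $v_p,v_\eta,v_s$ serve only to give the inner pair condition for $\alpha\neq0$. For $\alpha=0$, a trajectory from $\xi_0$ can leave $\Omega$ only after $s$ has become negative. For this it has to excite $\eta$ and then wait until $q$ drops below $\rho$.

\begin{theorem}\label{thmC}
Let $\omega:(0,1]\to(0,1]$ be nondecreasing. There are $\theta_1,\theta_2\in(0,1)$ and $\rho_0,\overline\beta>0$ such that the polynomial system (\ref{C}) of degree five in $\R^{14}$ satisfies (A1)--(A4), and assertions (i) and (ii) of Theorem \ref{thmB} hold for $0<\rho\leq\rho_0$ and $\omega(\rho)\leq\beta\leq\overline\beta$.
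\end{theorem}

\begin{proof}
Choose the frequencies by Lemma \ref{dio}, with $e^{-5T(\rho)}=\omega(\rho)$. The real pair $(A,B)$ is controllable, since the seven eigenvalues are distinct and $B$ has a nonzero component in each eigenspace.

\emph{Step 1: Conditions (A1)--(A3).} For zero controls the $p$-plane is invariant and carries $F+\alpha V$. The other variables form an exponentially stable subsystem whose eigenvalues have real parts $-4$ and $-5$. Lemma \ref{planar}(iii) and Remark \ref{lift} give (A1) and (A2).

For $\alpha=0$ the module generated by the Lie algebra contains all $\partial_{w_j}$. So it contains $\partial_{w_0}^2\partial_{w_j}^2f_0$ for $j=1,2,3$, that is, $4V$, $4B$, and $4\partial_s$. Subtracting multiples of these fields from $f_0$ leaves $(F(p),A\eta,0,0)$. Its iterated brackets with $B$ span the $\eta$-directions. Hence the module contains $F$, and Lemma \ref{planar}(iv) gives (A3).

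\emph{Step 2: Assertions (i) and (ii).} Consider a trajectory starting in $\xi_0$, with $\alpha,\rho>0$ small. Then $|w_j|\leq\rho$. As long as $|\eta|,|s|\leq1$, the forcing terms in their equations are $O(\rho)$, so these bounds hold for all $t\geq0$. Put
\[
M=\sup_{t\geq0}\max(-s(t),0),\qquad h=w_2^2(w_0^2+s).
\]
Then $h\geq-\rho^2M$ and $|h|\leq2\rho^2$. Variation of constants gives
\[
Q\eta(t)+u_4(t)r(t)=\int_0^te^{-5\tau}\left(q(\tau)+u_4(t)\right)h(t-\tau)\,d\tau+O(\alpha\rho).
\]
For $\tau\leq T(\rho)$ the factor $q(\tau)+u_4(t)$ lies in $[0,7]$. The range $\tau>T(\rho)$ contributes at most $C\omega(\rho)$ in absolute value. Hence
\[
Q\eta+u_4r\geq-C\left(\rho^2M+\omega(\rho)+\alpha\rho\right).
\]
The equation for $s$ now yields $M\leq C(\rho^4M+\rho^2\omega(\rho)+\alpha\rho)$. If $\rho$ is small and $\beta\geq\omega(\rho)$, it follows that $M\leq C\alpha\rho$. On $\partial\Omega$ the right hand side of the $p$-equation is then $F+\sigma V+\alpha(V+v)$, with $\sigma\geq0$ and $|v|\leq C\rho$. By Lemma \ref{planar}(ii) and (\ref{nagumo}), $p$ stays in $\Omega$. Once $w$ has been steered to zero and all controls are switched off, $\eta$ and $s$ decay and $\dot p=F+\alpha V$. Thus Lemma \ref{barrier} gives (i) and (ii).

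For $\alpha\neq0$ the control fields span $\R^{14}$. To prove (A4), it remains to verify the assumptions of Lemma \ref{crit} for $\alpha=0$ and fixed $\rho\in(0,1]$. We prescribe the functions $w_j$; those not mentioned are zero, and so is $u_4$. Put $\delta=\rho/12$, and fix a small $\varepsilon>0$ such that $\varepsilon\psi(t)$ and $\varepsilon\psi(t/\delta)$ are admissible choices for $w_j$.

\emph{Step 3: Return to $\xi_0$.} Starting from $\xi_0$, the pulse $w_0=w_1=\varepsilon\psi$ gives $\dot p=F+\varepsilon^4\psi^4V$. It moves $p$ to a point of $\inn\Omega$ near $0$. From any $\xi$ near $\xi_0$, first steer $w$ linearly to zero and then apply this pulse. By continuity, $p$ again arrives in $\inn\Omega$ near $0$. The subsequent uncontrolled orbit has limit set $K$, so $\xi_0\in\cl\Op(\xi)$.

\emph{Step 4: Making $s$ negative.} Choose $\tau_1\geq1$ with $q(\tau_1)<\rho/4$. Since $|q'|\leq3$, we have $q<\rho/2$ on $[\tau_1-\delta,\tau_1+\delta]$. Start in $\xi_0$ and use $w_0=w_2=\varepsilon\psi(t/\delta)$ on $[0,\delta]$. This leaves $p=0$ and $s=0$. For $t\in[\tau_1,\tau_1+\delta]$ it gives
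\[
Q\eta(t)-\rho r(t)=\int_0^\delta e^{-5(t-\tau)}\left(q(t-\tau)-\rho\right)\varepsilon^4\psi(\tau/\delta)^4d\tau<0 .
\]
On this interval use $w_3=\varepsilon\psi((t-\tau_1)/\delta)$ and $u_4=-\rho$. Afterwards $s<0$. With zero controls, $s$ decays like $e^{-4t}$ and $\eta$ like $e^{-5t}$. Thus we can reach states
\[
(p,\eta,s,w)=(0,\eta_*,-s_*,0),\qquad s_*>0,
\]
with $s_*$ and $|\eta_*|/s_*$ as small as we wish.

\emph{Step 5: Steering $\eta$ and $p$.} Restart time at such a state. While $w_3=0$ we have $s=-s_*e^{-4t}$. Let $\psi_1\in C_c^\infty(0,1)$ equal one on the support of $\psi$. For $k\in C^1[0,1]$ with $\|k\|_{C^1}\leq1/2$, and for $j=1$ or $j=2$, take
\[
w_0=\psi_1\sqrt{s_*e^{-4t}(1+k)},\qquad w_j=\varepsilon\psi .
\]
These functions are admissible for small $s_*$. They give
\[
w_j^2(w_0^2+s)=s_*\varepsilon^2\psi^2e^{-4t}k,
\]
which may have either sign.

First let $j=2$. Then $p$ stays zero and $\eta(1)=e^A\eta_*+s_*\Lambda k$. The linear map $\Lambda$ is independent of $s_*$, and it is onto because $(A,B)$ is controllable. If $|\eta_*|/s_*$ is small, $\eta(1)$ therefore ranges over a neighborhood of $0$.

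Next repeat the construction with $j=1$. The pair $(DF(0),V(0))$ is controllable, since $V(0)=(2,0)$ and $DF(0)V(0)=(-2,4)$. By the inverse function theorem the final $p$ ranges over a neighborhood of $0$, while $\eta$ is multiplied by $e^A$. Hence all states $(p,\eta,-s_*e^{-8},0)$ with $(p,\eta)$ near $0$ are reachable from $\xi_0$.

\emph{Step 6: Steering $s$ and $w$.} Now use $w_0=w_3=\kappa\psi$ with $0\leq\kappa\leq\varepsilon$. The variables $(p,\eta)$ follow the uncontrolled flow, independently of $\kappa$. For $\kappa=0$ the final value of $s$ is $-s_*e^{-12}<0$. For $\kappa=\varepsilon$ it is
\[
-s_*e^{-12}+\varepsilon^4\int_0^1e^{-4(1-t)}\psi^4dt+O(|\eta|).
\]
If $s_*$ was chosen small enough, this has a positive lower bound for $\eta$ near $0$. By the intermediate value theorem, all states $(p,\eta,s,0)$ near $\xi_0$ are reachable. Every point near $\xi_0$ is reached from one of them in time one, with $w(\cdot)$ linear. Thus $\Op(\xi_0)$ is a neighborhood of $\xi_0$, and Lemma \ref{crit} gives the inner pair condition on $K$.
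\end{proof}

The consequences in Remark \ref{conseq} therefore hold for system (\ref{C}) as well.

\section{Conclusions and open problems\label{S6}}

Under the hypotheses of \cite[Theorem 4.11]{CHR} the persistence threshold is positive, and Theorem \ref{thmB} shows that this cannot be strengthened to any asymptotic lower bound. In dimension three, polynomial vector fields do not restore a power law. In dimension fourteen, even polynomial vector fields of degree five give no rate. A quantitative version of that theorem therefore needs additional hypotheses.

We have not treated planar systems, systems with a single input, or saddle-foci. We also do not know whether every real analytic system in $\R^3$ satisfying (A1)--(A4) obeys $\beta_*(\rho)\geq\exp(-\rho^{-N})$ for some $N$ and all small $\rho$. By Theorem \ref{thmC} such a bound fails in $\R^{14}$, and the least dimension in which it fails is unknown to us.

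\end{document}
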